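# Minimax Values of the Online Linear Game Beyond the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Rakhlin and Tewari showed that the online linear game on a Euclidean ball of radius $R$ has value $R\sqrt{\sum_t G_t^2}$. We determine for which convex sets of circumradius $R$ this formula holds. It holds for every horizon whenever the set meets its circumsphere in a connected and suitably symmetric subset. This gives exact values for density matrices, Fantopes and Schatten balls. For an arbitrary set we prove a dichotomy: either the formula is always correct to within $R\max_t G_t$, or it is too large by a constant factor in long games. In three dimensions an area condition decides between the two cases. The limiting ratio of the value to the formula is never below $\sqrt{2/\pi}$, and this constant is sharp.

## 1 Introduction

A learner usually knows its set of decisions before play begins. It is natural to ask whether the shape of that set can be exploited, or whether only its size matters.

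Suppose that a Player picks points of a convex set $X$, and an Adversary answers on round $t$ with a linear loss whose gradient has Euclidean norm at most $G_t$. Let $R$ be the radius of the smallest ball containing $X$, and put
$$\Gamma=\sqrt{G_1^2+\dots+G_T^2},\qquad G_*=\max_t G_t .$$
Online gradient descent [15] guarantees regret $R\Gamma$. Theorem 4.2 of Abernethy et al. [1] shows that this is exactly the minimax regret $V_T$ when $X$ is a ball of dimension at least three. On a segment, however, one can do better. The present paper locates the boundary between these two behaviors. It depends only on the set where $X$ touches its circumsphere.

Our results are the following.

- For every $X$ we have $V_T\ge\sqrt{2/\pi}\,R(\Gamma-2G_*)$, with the best possible leading constant (Theorem 4.1).
- We give a necessary and sufficient condition for $V_T=R\Gamma$, together with optimal strategies (Theorem 4.2). Connectedness and symmetry imply the condition for all $T$ and $\langle G_t\rangle$ (Theorem 4.3). For example, the value on $d\times d$ density matrices is exactly $\sqrt{1-1/d}\,\Gamma$.
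- For every $X$, either $V_T\ge R(\Gamma-G_*)$ always, or $V_T\le(1-\epsilon)R\Gamma$ whenever $G_*/\Gamma$ is small (Theorem 5.1).
- In $\mathbb R^3$, the second case occurs exactly when the touching set can be covered by finitely many disjoint discs, each with less than half the area of the sphere (Theorem 5.2).

## 2 Online Convex Games

Throughout, $X\subset\mathbb R^n$ is compact and convex with more than one point. Both agents know $T$ and the positive numbers $G_1,\dots,G_T$. We write losses as $f_t(x)=-w_t\cdot x$, and set $W_t=w_1+\dots+w_t$ and $h(W)=\max_{x\in X}x\cdot W$.

> **Linear Game** $\mathcal G_{lin}(X,\langle G_t\rangle)$
>
> For $t=1,\dots,T$, the Player picks $x_t\in X$, and then the Adversary picks $w_t$ with $\|w_t\|\le G_t$.
>
> The regret is $h(W_T)-\sum_t w_t\cdot x_t$.

The value $V_T$ is the regret under optimal play by both agents. We write $\Gamma_t^2=\sum_{s\le t}G_s^2$, and $S$ for the unit sphere.

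A nonempty compact set $K$ has a unique smallest enclosing ball, with center $c(K)$ and radius $r(K)$. Both are continuous in the Hausdorff metric. The center is a convex combination of points of $K$ at distance $r(K)$ from it.

Regret is invariant under translations of $X$ and scales linearly with $X$. Unless stated otherwise, our proofs and strategies therefore assume $c(X)=0$ and $R=r(X)=1$.

**Definition 2.1.** *With this normalization, the* contact set *of $X$ is $Z=X\cap S$. It satisfies $0\in\operatorname{conv}Z$.*

Two general bounds are known.

- **Upper bound [15].** Projected gradient descent, started at $c(X)$ with step $\eta=R/\Gamma$, has regret at most $R^2/(2\eta)+\eta\Gamma^2/2=R\Gamma$.
- **Lower bound.** If $X$ has diameter $D$, independent random signs $\varepsilon_t$ along a diameter give $V_T\ge\frac D2\,\mathbb E|\sum_t\varepsilon_tG_t|$. This is an equality for a segment (see [4, 11]).

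Call a martingale $W_0=0,W_1,\dots,W_T$ *admissible* if $\|W_t-W_{t-1}\|\le G_t$ for all $t$. The following form of minimax duality [2] is proved in the Appendix.

**Lemma 2.1.** *Wherever the origin is placed, $V_T$ is the maximum of $\mathbb E\,h(W_T)$ over admissible martingales. The maximum is attained by a martingale taking finitely many values.*

Orthogonal projection preserves admissibility, so $V_T$ does not depend on the dimension of the space in which $X$ is placed.

## 3 Previous Work

The closest result is the solution for the ball in [1], where the Adversary always moves orthogonally to $W_{t-1}$. McMahan and Orabona [12] develop this strategy for radial benchmarks in dimension at least two. McMahan and Abernethy [11] solve games that decompose into one-dimensional problems. Applied to a general $X$, these exact solutions give lower bounds through the discs and segments that $X$ contains. Those have radius at most $D/2$, which can be nearly as small as $R/\sqrt2$.

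Gatmiry, Schneider and Jegelka [7] treat general symmetric decision and loss sets up to a constant factor. The recent preprint [16] proves that projected gradient descent is exactly optimal among deterministic projected span methods. Our lower bounds hold against every Player, on each fixed domain.

Several tools come from elsewhere. Section 4.1 adapts the Gaussian potential that Mertens and Zamir [13] used for scalar martingales. Lemma 4.2 is modeled on the connectedness of Whitney levels in continuum theory [6]. The link between games, martingales and motion by curvature is developed by Kohn and Serfaty [9] and by Soner and Touzi [14], and Lemma 5.2 is a barrier argument of the kind used in that theory. Larsson and Ruf [10] apply the same link in mathematical finance. The nesting argument for discs in Section 5.2 is familiar from Aarnes's quasi-measures [3].

## 4 The Linear Game

We first give a lower bound that holds on every domain, and then turn to exact values.

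### 4.1 The Randomized Lower Bound

Random signs along a diameter, together with Jung's inequality $D\ge\sqrt2R$, give the asymptotic lower bound $R\Gamma/\sqrt\pi$. Using the whole contact set gains a factor of $\sqrt2$.

**Theorem 4.1.** *For every $X$, $T$ and $\langle G_t\rangle$,*
$$V_T\ge\sqrt{2/\pi}\;R\,(\Gamma-2G_*).$$

By the central limit theorem, a segment has $V_T/(R\Gamma)\to\sqrt{2/\pi}$ as $G_*/\Gamma\to0$. The leading constant is therefore sharp.

*Proof.* Let $\kappa=\sqrt{2/\pi}$, let $N$ be standard normal, and define
$$\Lambda_t^2=G_*^2+\sum_{j>t}G_j^2,\qquad v_t(m)=\mathbb E|m+\Lambda_tN|,\qquad \psi_t(s)=\min_m\,[v_t(m)-sm]\quad(|s|<1).$$
We have $v_{t-1}(m)=\mathbb E\,v_t(m+G_tN)$ and $|v_t''''|\le\kappa/\Lambda_t^3$. A random sign has the same first three moments as $N$, so Taylor's theorem gives
$$\tfrac12\big[v_t(m+G_t)+v_t(m-G_t)\big]\ge v_{t-1}(m)-e_t,\qquad e_t=\frac{\kappa G_t^4}{6\Lambda_t^3}.\tag{1}$$
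Since $\Lambda_{t-1}^2\le2\Lambda_t^2$, we have $G_t^2/\Lambda_t^3\le4(1/\Lambda_t-1/\Lambda_{t-1})$. Hence $\sum_te_t\le\frac23\kappa G_*$.

The derivative $v_t'$ is an odd increasing bijection onto $(-1,1)$, and it is concave on $[0,\infty)$. Its inverse is $-\psi_t'$, so $\psi_t'(s)/s$ is nonincreasing for $s>0$. Thus $\psi_t$ is even and $y\mapsto\psi_t(\sqrt y)$ is concave.

We construct a martingale $U_t\in\operatorname{conv}Z$ with $U_0=0$ and $\|U_t\|<1$. Given $U_{t-1}$, put $s=\|U_{t-1}\|$. Choose $m$ so that the two numbers $v_t'(m\pm G_t)$ have average $s$, and write them as $s\pm\delta_t$. Then $0<\delta_t<1-s$. The minima defining $\psi_t(s\pm\delta_t)$ are attained at $m\pm G_t$, so (1) yields
$$G_t\delta_t+\tfrac12\big[\psi_t(s+\delta_t)+\psi_t(s-\delta_t)\big]=\tfrac12\big[v_t(m+G_t)+v_t(m-G_t)\big]-sm\ge\psi_{t-1}(s)-e_t.\tag{2}$$

Write $U_{t-1}=\sum_i\lambda_iz_i$ as a convex combination of points of $Z$. Select $i$ with probability proportional to $\lambda_i\|z_i-U_{t-1}\|$, and obtain $U_t$ by moving a distance $\delta_t$ toward $z_i$. This step has mean zero. Since $\delta_t<1-s\le\|z_i-U_{t-1}\|$, the new point lies in $\operatorname{conv}Z$ and has norm less than one.

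Given the past, $\|U_t\|^2$ lies in $[(s-\delta_t)^2,(s+\delta_t)^2]$, and its mean is the midpoint of this interval. Concavity of $\psi_t(\sqrt y)$ and (2) give
$$G_t\,\mathbb E\delta_t+\mathbb E\psi_t(\|U_t\|)\ge\mathbb E\psi_{t-1}(\|U_{t-1}\|)-e_t .$$
The increments $w_t=G_t(U_t-U_{t-1})/\delta_t$ define an admissible martingale. Since $U_T\in X$,
$$V_T\ge\mathbb E\,U_T\cdot W_T=\sum_tG_t\,\mathbb E\delta_t\ge\psi_0(0)-\max\psi_T-\sum_te_t\ge\kappa\Gamma-\tfrac53\kappa G_* .\qquad\square$$

### 4.2 The Minimax Analysis

To force regret $\Gamma$, the Adversary has to steer $W_T$ into $\Gamma Z$. We work backward from this target. For a compact set $A$ and $\delta>0$, let
$$P_\delta(A)=\big\{y:\ y\in\operatorname{conv}\{a\in A:\|a-y\|=\delta\}\big\}.$$
This set is compact, by Carathéodory's theorem. If $A\subset sS$ and $y=\sum_i\lambda_ia_i$ is such a convex combination, then
$$s^2=\sum_i\lambda_i\|a_i\|^2=\|y\|^2+\delta^2.\tag{3}$$

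**Definition 4.1.** *For compact $A\subset S$, put $A_T=\Gamma A$ and $A_{t-1}=P_{G_t}(A_t)$. We call $A$* reachable *for $\langle G_t\rangle$ if $A_0\neq\emptyset$.*

By (3), $A_t\subset\Gamma_tS$. In particular, a reachable set has $A_0=\{0\}$.

**Theorem 4.2.** *We have $V_T=R\Gamma$ if and only if $Z$ is reachable. In that case the gradient descent strategy of Section 2 is optimal for the Player. An optimal Adversary chooses any $w_t$ satisfying*
$$\|w_t\|=G_t,\qquad W_{t-1}+w_t\in Z_t,\qquad w_t\cdot x_t\le0 .$$

The next theorem verifies this condition for all horizons at once. A *continuum* is a nonempty compact connected set.

**Theorem 4.3.** *Suppose that $X$ contains a continuum $K$ lying on a sphere of radius $\rho$. Suppose also that $K$ is invariant under a group of isometries whose only common fixed point is the center of that sphere. Then $V_T\ge\rho\Gamma$ for all $T$ and $\langle G_t\rangle$. In particular, if $\rho=R$, then*
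$$V_T=R\sqrt{\sum_{t=1}^TG_t^2}.$$

Taking $K$ to be a whole sphere recovers Theorem 4.2 of [1]. The group may be finite, and may consist of just the identity and the reflection through the center. The proofs rest on two lemmas.

**Lemma 4.1.** *A compact set $A\subset S$ is reachable if and only if some finitely-valued admissible martingale has $W_T\in\Gamma A$ almost surely.*

*Proof.* Each point of $A_{t-1}$ is the mean of a finitely supported law on points of $A_t$ at distance $G_t$ from it. If $0\in A_0$, these laws define the martingale.

Conversely, suppose $W_T\in\Gamma A$. Then $\sum_t\mathbb E\|w_t\|^2=\Gamma^2$, which forces $\|w_t\|=G_t$. As $W_{t-1}$ is the conditional mean of $W_t$, backward induction gives $W_t\in A_t$ for every $t$. $\square$

**Lemma 4.2.** *Let $H$ be a group of orthogonal maps with no common nonzero fixed vector. Let $K\subset sS$ be an $H$-invariant continuum, and let $0<\delta\le s$. Then $P_\delta(K)$ contains an $H$-invariant continuum.*

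*Proof.* Let $N_\epsilon$ be the open $\epsilon$-neighborhood of $K$ within $sS$. It is path-connected and $H$-invariant. Identifying a path with its image, put
$$C_\epsilon=\{c(\gamma):\ \gamma\text{ is a path in }N_\epsilon\text{ with }r(\gamma)=\delta\}.$$
This set is $H$-invariant.

We first show that $C_\epsilon$ is nonempty. The point $c(K)$ is fixed by $H$, so it is $0$. Thus $0$ is a convex combination of finitely many points of $K$. Any path in $N_\epsilon$ through these points has radius $s$. By continuity, one of its initial segments has radius $\delta$.

Next we show that $C_\epsilon$ is connected. Any two paths of radius $\delta$ are subpaths of a single path $\gamma:[0,1]\to N_\epsilon$. For $(m,\theta)\in[0,1]^2$, let
$$I(m,\theta)=[(1-\theta)m,\ (1-\theta)m+\theta].$$
Every closed subinterval of $[0,1]$ has this form. For fixed $m$, the interval grows from $\{m\}$ to $[0,1]$ as $\theta$ increases. So $r(\gamma(I(m,\theta)))$ is continuous and nondecreasing in $\theta$, running from $0$ to a value at least $\delta$. The compact set
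$$L=\{(m,\theta):r(\gamma(I(m,\theta)))=\delta\}$$
therefore has a nonempty interval as its fiber over each $m\in[0,1]$.

A partition of $L$ into two nonempty closed sets would project to such a partition of $[0,1]$. Hence $L$ is connected. Its image under $(m,\theta)\mapsto c(\gamma(I(m,\theta)))$ is a connected subset of $C_\epsilon$ containing the centers of both original paths.

The closures of the sets $C_\epsilon$ are thus nested $H$-invariant continua, and their intersection $K'$ is again an $H$-invariant continuum. Each $y\in K'$ is a limit of points $y_\epsilon\in C_\epsilon$ with $\epsilon\to0$. Each $y_\epsilon$ is a convex combination of $n+1$ points of $N_\epsilon$ at distance $\delta$ from it. Passing to a subsequence shows that $y\in P_\delta(K)$. $\square$

*Proof of Theorem 4.2.* Every admissible martingale satisfies
$$\mathbb E\,h(W_T)\le\mathbb E\|W_T\|\le(\mathbb E\|W_T\|^2)^{1/2}\le\Gamma .$$
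Equality holds throughout exactly when $h(W_T)=\|W_T\|=\Gamma$ almost surely, that is, when $W_T\in\Gamma Z$. Lemmas 2.1 and 4.1 give the equivalence.

If $W_{t-1}\in Z_{t-1}$, the steps of length $G_t$ leading into $Z_t$ have $0$ in their convex hull. One of them therefore satisfies $w_t\cdot x_t\le0$. The resulting regret is at least $h(W_T)=\Gamma$. $\square$

*Proof of Theorem 4.3.* Place the origin at the center of the sphere and put $A=K/\rho$. By Lemma 4.2 and backward induction, every $A_t$ contains an invariant continuum. So $A$ is reachable. The martingale of Lemma 4.1 has $\rho W_T/\Gamma\in X$, and hence $h(W_T)\ge\rho\Gamma$. Apply Lemma 2.1. $\square$

**Corollary 4.1.** *Suppose that $X$ is invariant under a connected group of isometries of its affine hull, and that this group has only one common fixed point. Then $V_T=R\Gamma$ for all $T$ and $\langle G_t\rangle$. In particular, with gradients bounded in Frobenius norm:*

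| Domain | $V_T$ |
|---|---|
| Density matrices $\{M\succeq0,\ \operatorname{tr}M=1\}$ of order $d\ge2$ | $\sqrt{1-1/d}\;\Gamma$ |
| Fantope $\{0\preceq M\preceq I,\ \operatorname{tr}M=k\}$, integer $1\le k<d$ | $\sqrt{k(1-k/d)}\;\Gamma$ |
| Schatten-$p$ unit ball of $d\times d$ matrices, $d\ge2$ | $\max(1,d^{1/2-1/p})\,\Gamma$ |

*Proof.* The fixed point must be $c(X)$. Apply Theorem 4.3 to the closure of the orbit of a contact point. In the first two rows, $SO(d)$ acts on symmetric matrices by conjugation. The center is $(k/d)I$, and the farthest points are the projections of rank $k$, with $k=1$ in the first row. In the last row, $SO(d)$ acts by left multiplication. $\square$

The density matrices have diameter $\sqrt2$. For $d\ge3$, their value is therefore strictly larger than that of any ball or disc they contain.

Theorem 4.3 is also useful when $\rho<R$.

**Corollary 4.2.** *On a cube of diameter $D$ in dimension $n\ge2$,*
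$$\sqrt{1-1/n}\;\frac D2\,\Gamma\le V_T\le\frac D2\,\Gamma .$$

*Proof.* The union of the edges is connected and centrally symmetric. Its distance from the center is $\rho=\frac D2\sqrt{1-1/n}$. Take $K$ to be its radial projection onto the sphere of radius $\rho$. $\square$

Theorem 4.1 of [1] has the factor $1/\sqrt2$ in place of $\sqrt{1-1/n}$.

## 5 The Long Game

We now ask which domains have $V_T/(R\Gamma)\to1$ as $G_*/\Gamma\to0$.

### 5.1 A Necessary Restriction

**Definition 5.1.** *A* spherical martingale *is a continuous martingale $(M_u)_{0\le u\le1}$ with $\|M_u\|^2=u$. A compact set $A\subset S$ is* continuously reachable *if some spherical martingale has $M_1\in A$ almost surely.*

For a spherical martingale, Itô's formula gives $2\int_0^uM\cdot dM=u-\operatorname{tr}\langle M\rangle_u$. A continuous local martingale of finite variation is constant, so both sides vanish. Consequently
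$$d\langle M\rangle_u=a_u\,du,\qquad a_u\succeq0,\qquad\operatorname{tr}a_u=1,\qquad a_uM_u=0.\tag{4}$$

**Theorem 5.1.** *If $Z$ is continuously reachable, then for all $T$ and $\langle G_t\rangle$,*
$$R(\Gamma-G_*)\le V_T\le R\Gamma .\tag{5}$$
*Otherwise there is an $\epsilon>0$, depending only on $X$, such that*
$$V_T\le(1-\epsilon)R\Gamma\quad\text{whenever }G_*\le\epsilon\Gamma .\tag{6}$$

The second part follows from a compactness lemma, proved in the Appendix.

**Lemma 5.1.** *Let $A\subset S$ be nonempty and compact. Suppose that, along a sequence of games with $G_*/\Gamma\to0$, there are admissible martingales with $\mathbb E\max_{a\in A}a\cdot W_T/\Gamma\to1$. Then $A$ is continuously reachable. Similarly, if $V_T/\Gamma\to1$ along such a sequence, then $Z$ is continuously reachable.*

*Proof of Theorem 5.1.* If (6) fails for every $\epsilon$, then $Z$ is continuously reachable by Lemma 5.1. It remains to prove the lower bound in (5).

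Let $M$ be a spherical martingale ending in $Z$, and put $g_t=G_t/\Gamma$. Define $\sigma_0=0$ and
$$\sigma_t=\min\big(1,\ \inf\{u\ge\sigma_{t-1}:\|M_u-M_{\sigma_{t-1}}\|=g_t\}\big).$$
Then $W_t=\Gamma M_{\sigma_t}$ is admissible. Since $M_1\in X$,
$$V_T/\Gamma\ge\mathbb E\,M_1\cdot M_{\sigma_T}=\mathbb E\|M_{\sigma_T}\|^2=\mathbb E\sigma_T .$$
By (4), the variables
$$\xi_t=\|M_{\sigma_t}-M_{\sigma_{t-1}}\|^2-(\sigma_t-\sigma_{t-1})=2\int_{\sigma_{t-1}}^{\sigma_t}(M_u-M_{\sigma_{t-1}})\cdot dM_u$$
are martingale differences, with $\mathbb E\xi_t^2\le4g_t^2\,\mathbb E(\sigma_t-\sigma_{t-1})\le4g_t^4$.

Put $\xi=\sum_t\xi_t$. On the event $\sigma_T<1$ every step has its full length $g_t$, so $\xi=1-\sigma_T$. Therefore
$$1-\mathbb E\sigma_T\le\mathbb E\,\xi_+=\tfrac12\mathbb E|\xi|\le\Big(\sum_tg_t^4\Big)^{1/2}\le G_*/\Gamma .\qquad\square$$

### 5.2 Minimax Analysis in Three Dimensions

For $n=3$ the dichotomy has a geometric description. Here a *disc* is a closed region of $S$ bounded by a smooth simple closed curve; it need not be round. Call $A\subset S$ *small* if it is contained in a union of finitely many pairwise disjoint discs, each of area less than $2\pi$.

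**Theorem 5.2.** *Let $X\subset\mathbb R^3$. If $Z$ is small, then (6) holds. If $Z$ is not small, then (5) holds.*

We use the following published facts about the curve shortening flow on $S$, under which a curve moves with normal velocity equal to its geodesic curvature. A smooth simple closed curve stays smooth and simple on its maximal interval of existence. If that interval is finite, the curve converges to a point (Grayson [8]). Disjoint curves remain disjoint while both exist, by the maximum principle.

By Gauss–Bonnet, the area of an evolving disc satisfies $\mathcal A'=\mathcal A-2\pi$. A disc of initial area $\mathcal A<2\pi$ therefore shrinks to a point at time $\log\frac{2\pi}{2\pi-\mathcal A}$.

Given a spherical martingale, let $Y(\tau)=e^\tau M_{e^{-2\tau}}$ for $\tau\ge0$. This is the direction of $M$, read backward from $Y(0)=M_1$. The next lemma, proved in the Appendix, shows that the flow traps $Y$.

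**Lemma 5.2.** *Let $0\le\tau_0<\tau_1$, and let $F\subset S$ be finite. For $\tau\in[\tau_0,\tau_1]$, let $\mathcal D(\tau)$ be a finite union of disjoint discs that avoid $F$ and evolve smoothly under the flow. If $Y(\tau_0)\in F\cup\mathcal D(\tau_0)$ almost surely, then almost surely $Y(\tau)\in\mathcal D(\tau)$ for all $\tau\in[\tau_0,\tau_1]$. With $\mathcal D=\emptyset$, the statement holds in every dimension.*

This will prove the first half of the theorem. A covering lemma then converts the first half into the second.

**Lemma 5.3.** *If two closed sets $A,B\subset S$ cover $S\subset\mathbb R^3$, then for each $\langle G_t\rangle$ at least one of them is reachable.*

*Proof.* We show by backward induction that $A_t\cup B_t=\Gamma_tS$. Let $y\in\Gamma_{t-1}S$. Take a circle with center $y$ and radius $G_t$ in a plane orthogonal to $y$ (any plane if $y=0$). It lies on $\Gamma_tS$, so $A_t$ and $B_t$ cover it.

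Either one of these sets contains the whole circle, or by connectedness some point of the circle lies in both. In either case one of the sets contains two opposite points of the circle. Thus $y\in A_{t-1}\cup B_{t-1}$. At the last step we obtain $0\in A_0\cup B_0$. $\square$

*Proof of Theorem 5.2.* We first show that no small set is continuously reachable. Suppose that $Y(0)$ lies almost surely in a finite union of disjoint discs of area less than $2\pi$, and let these discs evolve. Let $\tau^*$ be the first time at which one of them vanishes.

Apply Lemma 5.2 with $F=\emptyset$ on compact subintervals of $[0,\tau^*)$. By continuity, $Y(\tau^*)$ lies in a surviving disc or in the finite set $F$ of points to which the vanishing discs converge.

The set $F$ avoids the surviving discs. To see this, enlarge a surviving disc slightly at time $0$. Its new boundary exists beyond $\tau^*$, stays disjoint from its old boundary, and separates it from the vanishing discs.

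Applying Lemma 5.2 on a short interval starting at $\tau^*$ now shows that $Y(\tau^*)$ lies in a surviving disc. We repeat the argument with fewer discs. When the last disc vanishes we reach a contradiction. By Theorem 5.1, a small $Z$ therefore satisfies (6).

Now suppose that $Z$ is not small, and fix $\epsilon>0$. Choose a compact region $N\subset S$ with smooth boundary that contains $Z$ in its interior and lies within distance $\epsilon$ of $Z$. Its boundary consists of finitely many disjoint simple closed curves. After a slight perturbation, none of them bisects the area of $S$.

Each boundary curve then bounds exactly one disc of area less than $2\pi$. Two such discs cannot cover $S$, so they are nested or disjoint. Let $A$ be the union of the maximal ones. Then $A$ is small.

The set $S\setminus A$ is connected and avoids $\partial N$, so it is either contained in $N$ or disjoint from $N$. The second possibility would give $Z\subset A$, making $Z$ small. Hence the closure $B$ of $S\setminus A$ is contained in $N$.

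Take $G_1=\dots=G_T=1$. Since $A$ is not continuously reachable, Lemmas 4.1 and 5.1 show that it is not reachable once $T$ is large. By Lemma 5.3, $B$ is then reachable. Every $b\in B$ has $h(b)\ge1-\epsilon$, so Lemmas 2.1 and 4.1 give $V_T\ge(1-\epsilon)\sqrt T$ for all large $T$.

As $\epsilon$ was arbitrary, (6) fails. Theorem 5.1 gives (5). $\square$

**Corollary 5.1.**

1. *Let $X\subset\mathbb R^3$ have a smooth simple closed curve as its contact set. Then (5) holds if the curve bisects the area of the sphere, and (6) holds otherwise.*
2. *Every planar $X$ other than a Euclidean disc satisfies (6).*
3. *In any dimension, (6) holds whenever $Z$ is finite. This covers all polytopes, and all ellipsoids with a unique longest axis.*

*Proof.* If the two sides of the curve have unequal areas, the smaller side shows that $Z$ is small. Conversely, a small connected set lies in a single disc of area less than $2\pi$. The complement of that disc lies on one side of the curve, so the areas are unequal. This proves part 1.

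For part 2, place $X$ in $\mathbb R^3$. Its contact set lies in a proper arc of the equator and is therefore small. Part 3 follows from Theorem 5.1 and Lemma 5.2 with $F=Z$ and $\mathcal D=\emptyset$. $\square$

## 6 General Games

In the Convex Game of [1], the Adversary may play any convex $f_t$ with $\|\nabla f_t(x_t)\|\le G_t$. Theorem 6.1 of [1] states that, for every fixed $X$ and $\langle G_t\rangle$, this game has the same value as the Linear Game. This gives the following.

**Corollary 6.1.** *Every statement about $V_T$ in Sections 4 and 5 also holds for the Convex Game.*

All our lower bounds are realized by martingales that ignore the Player's moves. They therefore also bound the expected regret of a randomized Player against an oblivious Adversary.

Three questions remain open. We do not know whether the term $G_*$ can be removed from (5) for every contact set in $\mathbb R^3$ that is not small. We have no analogue of the area condition for $n\ge4$. For domains satisfying (6), we place the limit points of $V_T/(R\Gamma)$ in $[\sqrt{2/\pi},1)$ but do not compute them.

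## A Appendix

*Proof of Lemma 2.1.* Let $\Phi_T=h$ and
$$\Phi_{t-1}(W)=\inf_{x\in X}\max_{\|w\|\le G_t}\,[\Phi_t(W+w)-w\cdot x],$$
so that $V_T=\Phi_0(0)$. By induction, $\Phi_t(W+v)\le\Phi_t(W)+h(v)$. In particular $\Phi_t$ is Lipschitz.

We claim that the infimum is unchanged when taken over all of $\mathbb R^n$. The argument is a form of Cutkosky's projection reduction [5]. Let $x\notin X$ have projection $x'$ on $X$, and put $\nu=(x-x')/\|x-x'\|$, so that $h(\nu)=x'\cdot\nu$. Given $w$, let $\tilde w=w-(w\cdot\nu)_+\nu$. Then $\|\tilde w\|\le\|w\|$ and $\tilde w\cdot\nu\le0$, so
$$\Phi_t(W+w)-w\cdot x'\le\Phi_t(W+\tilde w)-\tilde w\cdot x'\le\Phi_t(W+\tilde w)-\tilde w\cdot x .$$
Thus $x'$ is at least as good as $x$, which proves the claim.

The infimum over $\mathbb R^n$ is the value at $0$ of the least concave majorant of $w\mapsto\Phi_t(W+w)$ on the ball of radius $G_t$. This value is the maximum of $\mathbb E\,\Phi_t(W+w)$ over mean-zero laws on that ball. By Carathéodory's theorem, a finitely supported law attains it. Iterating over $t$ proves the lemma. $\square$

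*Proof of Lemma 5.1.* Let $\phi(y)=\max_{a\in A}a\cdot y$ in the first case. In the second case let $\phi=h$ and $A=Z$, and use the martingales of Lemma 2.1. In both cases $\phi(y)\le\|y\|$, and $\phi(y)=\|y\|=1$ implies $y\in A$.

For each game in the sequence, put $u_t=\Gamma_t^2/\Gamma^2$ and $M_{u_t}=W_t/\Gamma$, and interpolate linearly. Burkholder's inequality gives $\mathbb E\|M_u-M_v\|^4\le C|u-v|^2$ at grid points. Within one grid interval, $\|M_u-M_v\|\le\sqrt{|u-v|}$. The moment bound therefore holds for all $u,v$, with a larger constant.

By Kolmogorov's criterion, a subsequence converges in law to a continuous process. The fourth moments are bounded, and the interpolation differs from the piecewise constant martingale by at most $G_*/\Gamma$. Hence the limit is a martingale.

The process $Q_t=\|M_{u_t}\|^2-u_t$ is a supermartingale starting at $0$. From $Q_t\ge\mathbb E[Q_T\mid W_1,\dots,W_t]$ and $\mathbb EQ_t\le0$ we obtain $\mathbb E|Q_t|\le2\,\mathbb E|Q_T|$. Moreover,
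$$\mathbb E(\|M_1\|-1)^2\le2-2\,\mathbb E\phi(M_1)\to0,$$
so $\mathbb E|Q_T|\to0$. The limit thus has $\|M_u\|^2=u$ for all $u$. It also has $\mathbb E\phi(M_1)=1$, so $M_1\in A$ almost surely. $\square$

*Proof of Lemma 5.2.* Let $d(y,\tau)$ be the signed geodesic distance to $\partial\mathcal D(\tau)$, positive outside $\mathcal D(\tau)$. It is smooth near the moving boundary. Choose a $C^2$ function $f\ge0$ on $S\times[\tau_0,\tau_1]$ such that:

- $f$ vanishes exactly on $F\cup\mathcal D(\tau)$;
- $f=d_+^3$ near $\partial\mathcal D(\tau)$;
- near each $p\in F$, $f$ is the squared geodesic distance to $p$.

We claim that, for some constant $C$ and all unit tangent vectors $v$,
$$\nabla^2f(v,v)-\partial_\tau f\ge-Cf,\tag{7}$$
where derivatives are taken on the sphere. On $\mathcal D(\tau)$ both sides vanish. Near $F$ the left side is nonnegative.

Just outside $\mathcal D(\tau)$, put $\alpha=\nabla d\cdot v$. The sphere is two-dimensional here and $\nabla^2d(\nabla d,\cdot)=0$, so $\nabla^2d(v,v)=(1-\alpha^2)\Delta d$. The left side of (7) therefore equals
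$$\alpha^2(6d-3d^2\Delta d)+3d^2(\Delta d-\partial_\tau d).$$
The first term is nonnegative for small $d$. The flow equation says that $\partial_\tau d=\Delta d$ where $d=0$, so the second term is $O(d^3)$.

Away from these neighborhoods, $f$ is bounded below by a positive constant. So (7) holds everywhere once $C$ is large.

Now apply Itô's formula to $f(M_u/\|M_u\|,-\frac12\log u)$. By (4), its drift is
$$\big[\operatorname{tr}(a_u\nabla^2f)-\partial_\tau f\big]\frac{du}{2u},$$
and $a_u$ is a convex combination of matrices $vv^\top$ with $v$ a unit tangent vector. The stochastic integral has a bounded integrand on the interval considered, so it has mean zero.

Let $m(\tau)=\mathbb Ef(Y(\tau),\tau)$. Integrating from $u=e^{-2\tau}$ to $u=e^{-2\tau_0}$ and using (7) gives
$$m(\tau_0)-m(\tau)\ge-C\int_{\tau_0}^\tau m(s)\,ds .$$
Since $m(\tau_0)=0$, Gronwall's inequality gives $m\equiv0$. By continuity, almost surely $Y(\tau)\in F\cup\mathcal D(\tau)$ throughout the interval.

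A continuous path of this kind that visits some $p\in F$ stays at $p$ throughout. On that event $M_u=\sqrt u\,p$ has zero quadratic variation over an interval of positive length. By (4), the event has probability zero. $\square$

## References

[1] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. Technical Report UCB/EECS-2008-19, 2008.

[2] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

[3] J. F. Aarnes. Quasi-states and quasi-measures. *Advances in Mathematics*, 86, 1991.

[4] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

[5] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

[6] C. Eberhart and S. B. Nadler, Jr. The dimension of certain hyperspaces. *Bulletin de l'Académie Polonaise des Sciences*, 19, 1971.

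[7] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[8] M. A. Grayson. Shortening embedded curves. *Annals of Mathematics*, 129, 1989.

[9] R. V. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Communications on Pure and Applied Mathematics*, 59, 2006.

[10] M. Larsson and J. Ruf. Relative arbitrage: sharp time horizons and motion by curvature. *Mathematical Finance*, 31, 2021.

[11] H. B. McMahan and J. Abernethy. Minimax optimal algorithms for unconstrained linear optimization. In *NIPS*, 2013.

[12] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. In *COLT*, 2014.

[13] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27, 1977.

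[14] H. M. Soner and N. Touzi. A stochastic representation for mean curvature type geometric flows. *Annals of Probability*, 31, 2003.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[16] Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646.
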